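# Inverse Ackermann convergence rates for a Bregman projection method with unbounded subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman projection method of Bauschke, Chen and Wang for a consistent convex inequality on a closed convex subset of $\mathbb R^d$ with nonempty interior. The method converges even when the subgradients are not locally bounded. Suppose that the $n$th subgradient has norm $O(2^{n^\beta})$, that $e:=d+1-\lceil 1/\beta\rceil\geq3$, and that the Bregman distance is locally comparable to the squared Euclidean distance. Then the best constraint violation after $n$ steps is $O(2^{-c\,\alpha_e(n)})$ for some $c>0$, where $\alpha_e$ inverts the $e$th Ackermann function. A Euclidean example shows that only the constant $c$ can be improved. For $d=3$ and $\beta=1$, the worst-case rate is $2^{-\Theta(\log^*n)}$.

## 1 Introduction

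The shrinking projection method [9, 1] repeatedly projects its starting point onto the intersection of all halfspaces generated so far. Bauschke, Chen and Wang [2, Theorem 4.8] proved that its Bregman version, driven by a subgradient projector, finds the Bregman nearest solution of a consistent inequality $g(x)\leq0$, where $g\colon\mathbb R^d\to\mathbb R$ is convex. Like the classical cutting-plane proofs [3, 6], theirs uses the boundedness of the subgradients. For subgradient methods, Lipschitz assumptions have been relaxed to growth conditions [5, 10], and [10] asks how much growth such methods can tolerate. We examine this question for the method of [2].

Convergence turns out to survive arbitrary growth, but the rate deteriorates drastically. Under the assumptions listed in the abstract, the worst-case rate is
$$2^{-\Theta(\alpha_e(n))},\qquad e=d+1-\lceil1/\beta\rceil\geq3 .$$
Each extra dimension thus costs one level of the Ackermann hierarchy, and the level jumps at $\beta=1,\frac12,\frac13,\dots$. The lower bound comes from a single continuous convex function on an orthant, which has a Slater point. It concerns this method, not all first-order methods. We do not determine the rate when $e\leq2$.

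Two ideas are borrowed. The nested counters in our example follow the long lexicographically decreasing sequences known from the study of Dickson's lemma [4, Section 6]. The potential in Lemma 3.5 is modelled on Radzik's analysis of Newton's method [7], which tracks the product of a value and a slope.

Section 2 fixes the setting. Convergence and the upper bound are proved in Section 3. Section 4 contains the main construction (Theorem 4.4) and ends with two examples.

## 2 Assumptions, notation and facts

### 2.1 Standing assumptions

Let $X=\mathbb R^d$ and $\mathbb N=\{0,1,\dots\}$. Logarithms are to base $2$. As in [2],
$$\boxed{f\colon X\to\mathbb R\text{ is differentiable and strictly convex, and }\operatorname{dom}f^*\text{ is open.}}$$
The constraint is described by a closed convex set $E\subseteq X$ with nonempty interior and by maps $g\colon E\to\mathbb R$ and $s\colon E\to X$ such that
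$$\boxed{(\forall x,z\in E)\ \ g(z)\geq g(x)+\langle s(x),z-x\rangle,\qquad C:=\{x\in E\mid g(x)\leq0\}\neq\varnothing.}$$
Thus $g$ is convex and lower semicontinuous on $E$, and $C$ is closed and convex. The selection $s$ may be unbounded near boundary points of $E$.

### 2.2 The iteration and its cuts

Write $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For a nonempty closed convex set $K$, let $\overleftarrow P_Kx$ be the minimizer of $D(\cdot,x)$ over $K$. Set
$$H(x,y):=\{z\in X\mid D(z,y)\leq D(z,x)\}.$$
The *Bregman subgradient projector* is
$$Q\colon E\to X\colon x\mapsto\overleftarrow P_{\{z\in X\,\mid\, g(x)+\langle s(x),z-x\rangle\leq0\}}\,x.$$

**Algorithm 2.1.** Given $x_0\in E\smallsetminus C$, set $C_0:=E$ and
$$(\forall n\in\mathbb N)\qquad C_{n+1}:=C_n\cap H(x_n,Qx_n),\qquad x_{n+1}:=\overleftarrow P_{C_{n+1}}x_0 .$$

We abbreviate $g_n:=g(x_n)$, $s_n:=s(x_n)$, $\varphi:=D(\cdot,x_0)$ and $\varphi_n:=\varphi(x_n)$. We also put
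$$\bar x:=\overleftarrow P_Cx_0,\qquad R:=\varphi(\bar x),\qquad\Omega:=\{y\in X\mid D(\bar x,y)\leq R\}.$$

**Fact 2.2.** (See [2, Fact 2.3, Lemmas 2.4 and 2.6].)

1. If $p=\overleftarrow P_Kx$ and $z\in K$, then $\langle\nabla f(x)-\nabla f(p),z-p\rangle\leq0$ and $D(z,p)+D(p,x)\leq D(z,x)$.
2. If $(y_n)$ is bounded and $D(z_n,y_n)\to0$, then $z_n-y_n\to0$.
3. The set $\Omega$ is bounded.

**Lemma 2.3.** Algorithm 2.1 is well defined, the points $x_n$ and $Qx_n$ lie in $\Omega$, and $x_n-Qx_n\to0$. Moreover,
$$D(x_{n+1},x_n)\leq\varphi_{n+1}-\varphi_n,\qquad D(\bar x,x_n)\leq R-\varphi_n.\tag{1}$$
If $g_n>0$, then $H(x_n,Qx_n)=\{z\mid c_n(z)\leq0\}$, where
$$c_n(z):=\theta_ng_n+\langle s_n,z-x_n\rangle,\qquad\theta_n:=\frac{D(x_n,Qx_n)}{D(x_n,Qx_n)+D(Qx_n,x_n)}\in(0,1).\tag{2}$$
In this case $c_n<g$ on $E$ and $\varphi_{n+1}>\varphi_n$.

*Proof.* The set onto which $Q$ projects contains $C$. Fact 2.2(1) therefore gives $C\subseteq H(x,Qx)$ for $x\in E$, and so $C\subseteq C_n$. Applying the same fact to $C_n$ yields (1). Hence $D(\bar x,Qx_n)\leq D(\bar x,x_n)\leq R$. Also $D(x_{n+1},Qx_n)\leq D(x_{n+1},x_n)\to0$, and two applications of Fact 2.2(2) give $x_n-Qx_n\to0$.

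Suppose that $g_n>0$, and set $y:=Qx_n$. Then $\langle s_n,x_n-y\rangle=g_n$ and $\nabla f(x_n)-\nabla f(y)=\tau s_n$ for some $\tau>0$. Thus $D(x_n,y)+D(y,x_n)=\tau g_n$. The affine function $D(\cdot,y)-D(\cdot,x_n)$ has gradient $\tau s_n$ and takes the value $D(x_n,y)$ at $x_n$, so it equals $\tau c_n$. The subgradient inequality gives $c_n<g$. Finally, $c_n(x_n)>0$ forces $x_{n+1}\neq x_n$, and (1) gives $\varphi_{n+1}>\varphi_n$. ∎

### 2.3 The Ackermann hierarchy

Superscripts on the functions $A_e$ and $W_r$ denote iteration. As in [4], define on $\mathbb N$
$$A_1(u):=2u,\qquad A_{e+1}(u):=A_e^{\,u}(1),$$
and let $\alpha_e(n):=\min\{u\in\mathbb N\mid A_e(u)>n\}$. Every $A_e$ is strictly increasing, and $A_e(u)\geq2^u\geq2u$ for $e\geq2$. We have $A_2(u)=2^u$, while $A_3(u)$ is a tower of $u$ twos. Thus $\alpha_3(n)=\log^*n+O(1)$.

## 3 Bounding the number of iterations

### 3.1 Windows and leaders

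Fix $\varepsilon>0$ and consider the initial segment
$$I:=\{n\in\mathbb N\mid g_0,\dots,g_n>\varepsilon\}.$$
Let $n\in I$. We have $c_j(\bar x)<0$ for $j<n$, and $\bar x$ is a limit of interior points of $E$. So $C_n$ has nonempty interior. By the sum rule for normal cones [8, Corollary 23.8.1], $-\nabla\varphi(x_n)$ is the sum of a normal to $E$ at $x_n$ and a nonnegative combination of those $s_j$ with $j<n$ and $c_j(x_n)=0$. By Carathéodory's theorem, $d$ of these vectors suffice.

We may therefore fix a set $B_n\subseteq\{0,\dots,n-1\}$ with $|B_n|\leq d$, and multipliers $\lambda_{n,j}>0$, such that
$$(\forall z\in E)\qquad\varphi_n-\varphi(z)\leq\sum_{j\in B_n}\lambda_{n,j}c_j(z).\tag{3}$$
If $m<n$, then $B_n$ has an element $j\geq m$. Otherwise (3) with $z=x_m$ would give $\varphi_n\leq\varphi_m$.

**Definition 3.1.** A *window* is a nonempty, possibly infinite, set $V\subseteq I$ of consecutive integers. Let $m:=\min V$. We say that $V$ has *depth at most $r$* if $|B_n\cap[m,\infty)|\leq r$ for all $n\in V$. For each $n\in V\smallsetminus\{m\}$, choose $j(n)\in B_n\cap[m,\infty)$ with the largest multiplier. The indices $j(n)$ are the *leaders* of $V$.

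Every window has depth at most $d$, and a window of depth at most $0$ is a singleton.

**Lemma 3.2.** Let $V$ be a window with first element $m$. If $j=j(n)$ is a leader and $\lambda:=\lambda_{n,j}$, then
$$(\forall z\in C_m)\qquad\varphi_n-\varphi(z)\leq\lambda c_j(z)+(d-1)\lambda g^+(z)\leq d\lambda g^+(z),\tag{4}$$
where $g^+:=\max\{g,0\}$. Moreover, $V$ has finitely many leaders.

*Proof.* For $z\in C_m$, the terms of (3) with index below $m$ are nonpositive. Each remaining term is at most $\lambda g^+(z)$. This proves (4).

Taking $z=x_m$ shows that $\lambda\geq\lambda_*:=(\varphi_{m+1}-\varphi_m)/(dg_m)>0$. Consequently, every leader $j$ satisfies
$$(\forall z\in C_m)\qquad-\varphi(z)/\lambda_*-(d-1)g^+(z)\leq c_j(z)\leq g(z).$$
These affine functions are pointwise bounded on a set with nonempty interior, so their gradients $s_j$ are bounded. Since $\varepsilon<g_j\leq\|s_j\|\,\|x_j-Qx_j\|$ and $x_n-Qx_n\to0$, there are only finitely many leaders. ∎

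**Lemma 3.3.** Let $V$ be a window of depth at most $r$, with first element $m$ and with $p\geq1$ leaders. Then $V\smallsetminus\{m\}$ splits into $p$ consecutive windows of depth at most $r-1$.

*Proof.* Let $j_1<\dots<j_p$ be the leaders, and put $j_{p+1}:=\infty$. Note that $j_1=j(m+1)=m$. The windows $V_i:=V\cap(j_i,j_{i+1}]$ partition $V\smallsetminus\{m\}$. If $n\in V_i$, then $j(n)<n\leq j_{i+1}$, so $m\leq j(n)\leq j_i$. Hence $B_n$ has at most $r-1$ elements greater than $j_i$. ∎

**Theorem 3.4 (convergence).** Under the standing assumptions, $x_n\to\bar x$ and $\sum_nD(x_{n+1},x_n)\leq R$.

*Proof.* By Lemmas 3.2 and 3.3 and induction on the depth, every window is finite. Thus $I$ is finite for every $\varepsilon>0$, that is, $\inf_ng_n\leq0$.

If some $g_n\leq0$, then $x_n=\bar x$ and the sequence is constant from then on. Otherwise, some subsequence along which $g_n\to0$ converges. Its limit lies in $C$ by lower semicontinuity, so $\varphi_n\uparrow R$. Both claims now follow from (1) and Fact 2.2(2). ∎

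### 3.2 The upper bound

In this subsection we assume that, for some $0<\mu\leq M$,
$$(\forall x,y\in\Omega)\qquad\mu\|x-y\|^2\leq D(x,y)\leq M\|x-y\|^2.\tag{5}$$
This holds whenever $f$ is twice continuously differentiable with positive definite Hessian. It implies that $\theta_n\geq\theta:=\mu/(2M)$. Put $S:=\lceil(1+6d/\theta)^{d+1}\rceil$.

The next bound involves only the *first* subgradient of a window.

**Lemma 3.5.** Assume (5). A window with first element $m$ has at most
$$S\Big(1+\log\frac{R\|s_m\|^2}{\mu\theta^2\varepsilon^2}\Big)$$
leaders.

*Proof.* For $j$ in the window, set
$$\Lambda_j:=\max_{m\leq i\leq j}\frac{\varphi_{j+1}-\varphi_i}{g_i},\qquad\Gamma_j:=\min_{m\leq i\leq j}g_i,\qquad\Pi_j:=\frac{\Lambda_j}{\Gamma_j}.$$
Then $\Pi_j$ is nondecreasing in $j$ and at most $R/\varepsilon^2$. From $c_m(x_{m+1})\leq0$ we get $\|x_{m+1}-x_m\|\geq\theta g_m/\|s_m\|$. Hence $\Pi_m\geq\mu\theta^2/\|s_m\|^2$ by (1) and (5). Sort the leaders into classes according to the value of $\lfloor\log(\Pi_j/\Pi_m)\rfloor$. It suffices to show that each class $J$ has at most $S$ elements.

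Let $j,l\in J$, and write $j=j(n)$ and $\lambda=\lambda_{n,j}$. Since $\varphi_{j+1}\leq\varphi_n$, inequality (4) at the points $x_m,\dots,x_j$ gives $\Lambda_j\leq d\lambda$. We claim that
$$\varphi_l-\varphi_n\leq2d\lambda g_l.$$
This is clear if $l\leq j$. If $l>j$, pick $i\in\{m,\dots,j\}$ with $g_i=\Gamma_j$. Using $\Pi_l\leq2\Pi_j$, we obtain
$$\varphi_l-\varphi_n\leq\varphi_{l+1}-\varphi_i\leq\Lambda_l\Gamma_j\leq2\Lambda_j\Gamma_l\leq2d\lambda g_l .$$
The claim and (4) with $z=x_l$ yield $-3d\,g_l\leq c_j(x_l)\leq g_l$.

Thus the vectors $w_l:=(c_j(x_l)/g_l)_{j\in J}$, for $l\in J$, have maximum norm at most $3d$. They lie in a subspace of dimension at most $d+1$, because the $c_j$ are affine. If $l<l'$, then coordinate $l$ of $w_l$ is at least $\theta$, whereas coordinate $l$ of $w_{l'}$ is at most $0$. In that subspace, the open balls of radius $\theta/2$ around the $w_l$ are therefore disjoint, and they lie in a ball of radius $3d+\theta/2$. Comparing volumes gives $|J|\leq S$. ∎

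**Theorem 3.6 (upper bound).** Let $\beta>0$ and suppose that $e:=d+1-\lceil1/\beta\rceil\geq3$. Assume (5) and, for some $L>0$,
$$(\forall n\in\mathbb N)\qquad\|s_n\|\leq L\,2^{n^\beta}.\tag{6}$$
Set $G:=L\theta^{-1}\sqrt{R/\mu}$. Then there is a positive integer $\kappa=\kappa(d,\beta,\theta)$ with the following properties.

1. For every integer $b\geq1$, some $n\leq A_e(\kappa b)$ satisfies $g_n\leq G2^{-b}$. Hence $\min_{j\leq n}g^+(x_j)=O(2^{-\alpha_e(n)/\kappa})$.
2. If $g$ takes a negative value, then $\|x_n-\bar x\|^2=O(2^{-\alpha_e(n)/\kappa})$.

*Proof.* 1: Put $k:=\lceil1/\beta\rceil$ and $\varepsilon:=G2^{-b}$. We may assume that $I\neq\varnothing$. By Lemma 3.5, a window starting at $m$ has at most $3S(b+m^\beta)$ leaders. This number is at most $\nu(m+u_0)$, where $u_0:=\lceil b^{1/\beta}\rceil$ and $\nu(u):=\lceil6Su^\beta\rceil$. Define increasing functions on the positive integers by
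$$W_0(u):=u+1,\qquad W_{r+1}(u):=W_r^{\,\nu(u)}(u+1).$$
By Lemma 3.3 and induction, a window $V$ of depth at most $r$ starting at $m$ satisfies
$$m+u_0+|V|\leq W_r(m+u_0).\tag{7}$$

We now estimate $W_r$. All constants depend only on $d$, $\beta$ and $\theta$. Suppose that $\rho:=r\beta<1$ and $W_r(u)\leq u+O(u^\rho)$, as is the case for $r=0$. Concavity gives $(W_r(u))^{1-\rho}\leq u^{1-\rho}+O(1)$. Iterating this $\nu(u)$ times, we find
$$W_{r+1}(u)\leq\big(u^{1-\rho}+O(u^\beta)\big)^{1/(1-\rho)}=u\big(1+O(u^{\rho+\beta-1})\big)^{1/(1-\rho)}.$$
Since $(k-1)\beta<1$, it follows that $W_r(u)\leq u+O(u^{r\beta})$ for all $r\leq k-1$, and that $W_k(u)\leq u^K$ for some $K$ and all $u\geq2$. Therefore $W_{k+1}(u)\leq(u+1)^{K^{\nu(u)}}$, which is bounded by a fixed iterate of $A_2$.

Next, if $W_r\leq A_i^K$ for some integers $i\geq2$ and $K\geq1$, then $u+1\leq A_i^u(1)$ gives
$$W_{r+1}(u)\leq A_{i+1}\big(K\nu(u)+u\big).$$
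This is bounded by a fixed iterate of $A_{i+1}$. As $d-1\geq k+1$, we conclude that $W_{d-1}\leq A_{e-1}^K$ for some integer $K$.

The window $I$ starts at $0$, so it has at most $3Sb$ leaders. By Lemma 3.3 and (7),
$$|I|\leq W_{d-1}^{\,3Sb}(u_0+1)\leq A_e\big(3SKb+\lceil\log(u_0+1)\rceil\big)\leq A_e(\kappa b)$$
for a suitable $\kappa$. The index $|I|$ has the required property. The rate follows by taking $b=\lfloor(\alpha_e(n)-1)/\kappa\rfloor$ for large $n$.

2: Let $g(z)<0$. We may assume that all $g_j$ are positive. With $t:=g_j/(g_j-g(z))$, the point $(1-t)x_j+tz$ lies in $C$, so $R\leq\varphi_j+t\varphi(z)$. For $j\leq n$, (1) and (5) give
$$\mu\|x_n-\bar x\|^2\leq R-\varphi_j\leq g_j\,\varphi(z)/|g(z)|.$$
Now apply part 1. ∎

## 4 Attaining the bound

From now on,
$$\boxed{f=\tfrac12\|\cdot\|^2.}$$
Then $\theta_n=\frac12$ in (2). The $n$th cut is therefore $\{\ell\leq g_n/2\}$, where $\ell=g_n+\langle s_n,\cdot-x_n\rangle$. We first construct these affine functions and then let $g$ be their supremum.

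### 4.1 Runs and blocks

**Definition 4.1.** A *run* in $\mathbb R^r$ of length $N\in\mathbb N\cup\{\infty\}$ consists of affine functions $(\ell_n)_{n<N}$, nonincreasing in every coordinate, and points $y_n\in\mathbb R^r_+$, for $n\in\mathbb N$ with $n\leq N$. We require that the *values* $v_n:=\ell_n(y_n)$ be positive and that:

- **(R1)** $y_n$ is the point of least norm in $\{y\in\mathbb R^r\mid(\forall j<n)\ \ell_j(y)\leq v_j/2\}$;
- **(R2)** $\ell_j(y_n)\leq v_n$ for all $j,n<N$.

For $0<\delta\leq\frac12$, a *$\delta$-block* is a finite run with $v_n\geq1$ and $\ell_n(0)\leq1+\delta$ for all $n<N$. Its *end point* is $y_N$.

Every run has $y_0=0$. The *empty block* has length $0$ and end point $0$. In a $\delta$-block with end point $\omega$, monotonicity and (R1) give
$$\ell_j\leq1+\delta\ \text{ on }\mathbb R^r_+,\qquad\ell_j(\omega)\leq v_j/2\leq1,\qquad\ell_j(2\omega)=2\ell_j(\omega)-\ell_j(0)\leq0.\tag{8}$$

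One extra coordinate allows us to traverse many blocks in succession.

**Lemma 4.2 (stacking).** Let $1\leq p\leq\infty$. For $0\leq i<p$, let $\mathcal B_i$ be a $\delta_i$-block in $\mathbb R^r$ with end point $\omega_i$, where $\mathcal B_0$ is empty. Let $\gamma_i,\sigma_i,\Delta_i>0$ satisfy $\gamma_i=2\sigma_i\Delta_i$, and put $t_i:=\sum_{j<i}\Delta_j$. Suppose that, for $1\leq i<p$,
$$4\|\omega_i\|^2\leq t_i\Delta_i,\qquad(1+2\delta_i)(\gamma_i+\sigma_i\Delta_{i-1})\leq\gamma_{i-1}\leq2\gamma_i.\tag{9}$$
Define *stage $i$* as follows. For each function $\ell_n$ of $\mathcal B_i$ in turn, with its point $y_n$, list the function
$$(t,y)\mapsto\gamma_i\ell_n(y)-(1+2\delta_i)\sigma_i(t-t_i)$$
with the point $(t_i,y_n)$. Then list the function
$$(t,y)\mapsto h_i(t):=\gamma_i-\sigma_i(t-t_i)$$
with the point $(t_i,\omega_i)$.

Then the stages, taken in order, form a run in $\mathbb R^{r+1}$, with last point $(t_p,0)$ if $p<\infty$. All values in stage $i$ are at least $\gamma_i$.

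*Proof.* Monotonicity and the claim about the values are clear. By (9),
$$(1+2\delta_i)\sigma_i\Delta_{i-1}\leq\gamma_{i-1}-\gamma_i\leq\gamma_{i-1}/2=\sigma_{i-1}\Delta_{i-1},$$
so $(1+2\delta_i)\sigma_i\leq\sigma_{i-1}$. Condition (9) also says that $(1+2\delta_i)h_i(t_{i-1})\leq h_{i-1}(t_{i-1})$ and $h_{i-1}(t_i)\leq h_i(t_i)$. Comparing slopes, we obtain
$$0<(1+2\delta_i)h_i\leq h_{i-1}\ \text{ on }(-\infty,t_{i-1}],\qquad h_{i-1}\leq h_i\ \text{ on }[t_i,\infty).\tag{10}$$

Let $F$ be a function of stage $i$, and let $y\in\mathbb R^r_+$. By (8),
$$F(t,y)\leq\max\{h_i(t),\ (1+2\delta_i)h_i(t)-\delta_i\gamma_i\}.\tag{11}$$
In particular,
$$F(t,y)\leq(1+2\delta_i)h_i(t)\ \text{ if }t\leq t_i,\qquad F(t,y)\leq h_i(t)\leq\gamma_i/2\ \text{ if }t\geq t_{i+1}.\tag{12}$$

(R2): Consider a point $(t_j,y)$ of stage $j$. If $i\neq j$, then (12) and repeated use of (10) give $F(t_j,y)\leq h_j(t_j)=\gamma_j$. This is at most the value at that point. If $i=j$, the required inequality follows from (R2) for $\mathcal B_j$, from $v_n\geq1$, and from (8).

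(R1): The only point of stage $0$ is the origin. Let $i\geq1$ and consider $(t_i,y_n)$, where $y_n$ is a point of $\mathcal B_i$, possibly its end point. It satisfies the cuts of the earlier stages by (12), and the earlier cuts of stage $i$ by (R1) for $\mathcal B_i$.

Let $(t,y)\in\mathbb R^{r+1}$ be any point satisfying these cuts. The cut $h_{i-1}(t)\leq\gamma_{i-1}/2$ says that $\tau:=(t-t_i)/\Delta_i\geq0$. Since $\delta_i\leq\frac12$, the cuts of stage $i$ give $\ell_j(y)\leq v_j/2+\tau$ for $j<n$. Consider the convex combination
$$y':=\frac{y+2\tau\,(2\omega_i)}{1+2\tau}.$$
By (8) and $v_j\geq1$, it satisfies $\ell_j(y')\leq v_j/2$ for $j<n$. Hence (R1) for $\mathcal B_i$ and (9) yield
$$\|y_n\|^2\leq\|y'\|^2\leq\|y\|^2+8\tau\|\omega_i\|^2\leq\|y\|^2+2t_i(t-t_i)\leq\|y\|^2+t^2-t_i^2 .$$
So $(t_i,y_n)$ has least norm.

Finally, if $p<\infty$, then $(t_p,0)$ satisfies all cuts by (12), and the last cut is $t\geq t_p$. Thus (R1) holds for this point too. ∎

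### 4.2 Long blocks

Fix an integer $k\geq1$, and set $\psi(m):=m^{1/k}$ and $\eta:=1/(2k(k+1))$. The integer $m$ below is the time at which a block starts. A later start allows steeper functions, and hence a longer block.

**Lemma 4.3.** Let $r\in\mathbb N$, $a\geq1$ and $0<\rho<1$. There is $c>0$ such that, for every sufficiently large integer $m$, some $m^{-a}$-block in $\mathbb R^r$, with length $N$ and end point $\omega$, satisfies
$$\|\omega\|\leq2^{-\rho\psi(m)},\qquad\|\nabla\ell_n\|\leq m^{-a}2^{\psi(m+n)}\quad(n<N),\tag{13}$$
and
$$\begin{cases}N+1\geq c\,(\psi(m)/\log m)^r,&\text{if }r\leq k;\\ m+N\geq A_{r+1-k}(\lfloor m^\eta\rfloor),&\text{if }r>k.\end{cases}\tag{14}$$

*Proof.* We use induction on $r$, for all $a$ and $\rho$ simultaneously. For $r=0$, take the empty block. Assume the statement for $r$, and let $m$ be large. Put
$$\rho':=\frac{1+\rho}2,\qquad q:=m^{a+2},\qquad p:=\Big\lfloor\frac{(\rho'-\rho)\psi(m)}{\log q}\Big\rfloor\leq m,$$
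and, for $0\leq i<p$,
$$\delta_i:=\frac1q,\qquad\gamma_i:=\Big(1+\frac3q\Big)^{p-i},\qquad\Delta_i:=2q^i\,2^{-\rho'\psi(m)},\qquad\sigma_i:=\frac{\gamma_i}{2\Delta_i}.$$
Let $\mathcal B_0$ be empty. Set $m_0:=m$ and $m_{i+1}:=m_i+N_i+1$, where $N_i$ is the length of $\mathcal B_i$. For $1\leq i<p$, let $\mathcal B_i$ be the block in $\mathbb R^r$ provided by the induction hypothesis with parameters $a+2$, $\rho'$ and $m_i$. It is a $(1/q)$-block because $m_i\geq m$.

*Stacking.* For $i\geq1$ we have $4\|\omega_i\|^2\leq\Delta_0^2\leq t_i\Delta_i$. The second condition in (9) reads
$$\Big(1+\frac2q\Big)\Big(1+\frac1{2q}\Big)\leq1+\frac3q\leq2,$$
which holds for $q\geq3$. Lemma 4.2 gives a run in $\mathbb R^{r+1}$ of length $N=m_p-m$, with all values at least $1$. By (R2) at the origin, each of its functions $F$ satisfies
$$F(0)\leq\gamma_0\leq\exp(3m^{-a-1})\leq1+m^{-a}.$$
So this run is an $m^{-a}$-block.

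*Proof of (13).* The end point has norm $t_p\leq q^p2^{-\rho'\psi(m)}\leq2^{-\rho\psi(m)}$. We have $\gamma_i\leq2$ and $(1+2\delta_i)\sigma_i\leq2^{\rho'\psi(m)}$, and stage $i$ begins at index $m_i-m$. Hence the gradient of the function with index $n$ has norm at most
$$2m^{-a-2}2^{\psi(m+n)}+2^{\rho'\psi(m)}\leq m^{-a}2^{\psi(m+n)}.$$

*Proof of (14).* Note that $p$ has order $\psi(m)/\log m$, and that this expression increases for large $m$. We distinguish three cases.

If $r<k$, then $N\geq(p-1)\,c\,(\psi(m)/\log m)^r$, which gives (14) for $r+1$.

If $r=k$, then $m_{i+1}\geq m_i\big(1+c/(\log m_i)^k\big)$ for $1\leq i<p$. Hence $(\log m_{i+1})^{k+1}\geq(\log m_i)^{k+1}+c'$, where $c'>0$ is independent of $m$ and $i$. It follows that $\log m_p\geq(c'(p-1))^{1/(k+1)}\geq m^\eta$, and so $m_p\geq A_2(\lfloor m^\eta\rfloor)$.

If $r>k$, then for $i\geq1$, as long as the indices do not exceed $p$,
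$$m_{i+1}\geq2^{\lfloor m_i^\eta\rfloor}\geq m_i^{1/\eta},\qquad m_{i+2}\geq A_{r+1-k}(\lfloor m_{i+1}^\eta\rfloor)\geq A_{r+1-k}(m_i).\tag{15}$$
Therefore $m_p\geq A_{r+2-k}(\lfloor(p-1)/2\rfloor)\geq A_{r+2-k}(\lfloor m^\eta\rfloor)$. ∎

### 4.3 The lower bound

**Theorem 4.4 (lower bound).** Let $\beta>0$ and suppose that $e:=d+1-\lceil1/\beta\rceil\geq3$. Let $f=\frac12\|\cdot\|^2$, $E=\mathbb R^d_+$ and $x_0=0$. Then there exist $L>0$, a continuous convex function $g\colon E\to\mathbb R$ and a selection $s$ satisfying the standing assumptions, such that $g(x_0)=1$, $g$ takes negative values, and Algorithm 2.1 satisfies, for every $n\in\mathbb N$,
$$\|s_n\|\leq L\,2^{n^\beta},\qquad g(x_n)\geq4^{-\alpha_e(n)},\qquad\|x_n-\bar x\|\geq4^{-\alpha_e(n)}.$$

*Proof.* *The run.* Let $k:=\lceil1/\beta\rceil$ and $r:=d-1$. Then $r>k$ and $r+1-k=e-1$. Fix a large integer $m_0\geq4$, and let $\mathcal B_0$ be empty. As before, put $m_{i+1}:=m_i+N_i+1$. For $i\geq1$, let $\mathcal B_i$ be the block of Lemma 4.3 with $a=1$, $\rho=\frac12$ and $m=m_i$.

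The inequalities (15) hold for all $i\geq1$. In particular, $\psi(m_i)\geq i$, and the numbers $\delta_i:=1/m_i$ are summable. Set
$$\gamma_i:=2^{-i},\qquad\sigma_0:=\frac14,\qquad\sigma_i:=\frac{1-2\delta_i}{1+2\delta_i}\,\sigma_{i-1}\quad(i\geq1),\qquad\Delta_i:=\frac{\gamma_i}{2\sigma_i}\geq2^{1-i}.$$
Then $\sigma_i\downarrow\sigma_\infty>0$ and $t_i\uparrow t_\infty<\infty$. For $i\geq1$,
$$4\|\omega_i\|^2\leq2^{2-i}\leq t_i\Delta_i,\qquad(1+2\delta_i)(\gamma_i+\sigma_i\Delta_{i-1})=2\gamma_i=\gamma_{i-1}.$$
Lemma 4.2 with $p=\infty$ therefore gives an infinite run in $\mathbb R^d$. Denote its functions by $F_n$ and its points by $z_n$. By (13) and the subadditivity of $\psi$,
$$\|\nabla F_n\|\leq\tfrac14\,2^{\psi(m_0+n)}+\tfrac12\leq L\,2^{n^{1/k}}\leq L\,2^{n^\beta},\qquad\text{where }L:=2^{\psi(m_0)}.$$

*The function.* Define $g:=\sup_nF_n$ on $E$, and put $h_\infty(t):=\sigma_\infty(t_\infty-t)$. Since $h_i\to h_\infty$, we have $g\geq h_\infty$. The right side of (11) tends to $h_\infty$ locally uniformly. Thus $\max\{h_\infty,F_0,\dots,F_N\}\to g$ locally uniformly on $E$, and $g$ is finite, convex and continuous.

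For the same reason, at each point of $E$ the function $g$ agrees with $h_\infty$ or with some $F_n$. Let $s$ be the gradient of such a function. By (R2) we have $g(z_n)=F_n(z_n)$. The points $z_n$ are distinct by (R1), so we may take $s(z_n):=\nabla F_n$. Since $z_n\in E$, induction and (R1) show that $x_n=z_n$ for all $n$. In particular, $g(x_0)=\gamma_0=1$.

For $t\geq t_\infty$, (10) and (12) give $g(t,y)=h_\infty(t)$. For $t<t_\infty$, we have $g(t,y)\geq h_\infty(t)>0$. Hence $g$ takes negative values, $C=\{(t,y)\in E\mid t\geq t_\infty\}$, and $\bar x=(t_\infty,0)$.

*The rate.* Let $j:=\alpha_e(n)$. Since $A_{e-1}$ is strictly increasing and integer valued, (15) yields
$$m_{2j+1}\geq A_{e-1}^{\,j}(1+m_0)\geq A_e(j)+m_0>n+m_0 .$$
Stage $i$ begins at index $m_i-m_0$, so $x_n$ belongs to a stage $i\leq2j$. Therefore $g(x_n)\geq\gamma_i\geq4^{-j}$ and $\|x_n-\bar x\|\geq\Delta_i\geq4^{-j}$. ∎

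**Remark 4.5.** Even for functions that are finite on all of $X$, as in [2, Theorem 4.8], the uniform bound in Theorem 3.6(1) is optimal up to constants. For $N\in\mathbb N$, take $E=X$ and the polyhedral function $\max_{n\leq N}F_n$, with the selection $s(z_n)=\nabla F_n$ for $n\leq N$. This function is nonpositive at $(t_\infty,0)$, so $R\leq t_\infty^2/2$. It produces the same iterates and values up to index $N$. All its subgradients have norm at most $L2^{N^\beta}$, so (6) holds with the same $L$.

**Example 4.6.** Take $d=3$ and $\beta=1$ in Theorem 4.4. The number of iterations needed to reach $g(x_n)\leq2^{-b}$ lies between two towers of twos whose heights are proportional to $b$. Since $A_3(5)=2^{65536}$, we have $g(x_n)\geq g(x_0)/1024$ for every $n<2^{65536}$.

Our last example shows that Theorem 3.4 covers problems for which the fixed-point closedness required in [2, Theorem 4.3] fails.

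**Example 4.7.** Let $E=\mathbb R\times\mathbb R_+$ and
$$g(u,t):=1+u+\max\Big\{0,\ \sup_{0<a\leq1}\big(2au-a^2-t/a\big)\Big\}.$$
The supremum is attained whenever it is positive, so $g$ has a subgradient at every point of $E$. Also $g(-1,0)=0$. Thus Theorem 3.4 applies to every selection.

Fix $0<u<1$. For small $t>0$,
$$g(u,t)-g(u,0)=-(a_t-u)^2-t/a_t,$$
where $a_t$ is a maximizer and $a_t\to u$ as $t\downarrow0$. Hence every subgradient at $(u,0)$ has second coordinate at most $-1/u$. Whatever the selection, $\|(u,0)-Q(u,0)\|\leq3u\to0$ as $u\downarrow0$. But $g(0,0)=1$, so the limit $(0,0)$ is not a fixed point of $Q$.

## References

[1] H.H. Bauschke, J. Chen, and X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639 (2012).

[2] H.H. Bauschke, J. Chen, and X. Wang, A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings, arXiv:1309.6402 (2013).

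[3] E.W. Cheney and A.A. Goldstein, Newton's method for convex programming and Tchebycheff approximation, *Numer. Math.* 1 (1959), 253–268.

[4] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, Ackermannian and primitive-recursive bounds with Dickson's lemma, *Proc. 26th IEEE Symposium on Logic in Computer Science* (2011), 269–278; arXiv:1007.2989.

[5] B. Grimmer, Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity, *SIAM J. Optim.* 29 (2019), 1350–1365.

[6] J.E. Kelley, The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* 8 (1960), 703–712.

[7] T. Radzik, Newton's method for fractional combinatorial optimization, *Proc. 33rd IEEE Symposium on Foundations of Computer Science* (1992), 659–669.

[8] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[9] W. Takahashi, Y. Takeuchi, and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 341 (2008), 276–286.

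[10] Z. Zhu, Y. Zhang, and Y. Xia, Subgradient gliding method for nonsmooth convex optimization, arXiv:2602.14139 (2026).
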